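# Subgame Perfect Equilibria in Weighted Reachability Games: Polynomial Memory, an Approximation Scheme, and UEOPL-Hardness of Finite-State Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turn-based games on finite graphs in which each player has his own target set and nonnegative integer edge weights, and pays the weight accumulated until his target is reached. We show that every such game with $k$ players and $n$ vertices has a pure subgame perfect equilibrium (SPE) encoded by one machine with $O(kn^4)$ states, whatever the weights. On a strongly connected arena, it can be chosen so that every nonempty target set is visited in every subgame. Such a machine can be computed in pseudo-polynomial time. A machine for a multiplicative $\varepsilon$-SPE can be computed in time polynomial in the input size and $1/\varepsilon$. Our main result is a lower bound: with binary weights and an unbounded number of players, writing down a machine for *some* exact SPE is UEOPL-hard. This holds even if all weights are positive and all players share their target set.

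**Keywords:** multiplayer games on graphs · weighted reachability · subgame perfect equilibria · relevant equilibria · total search problems

## 1 Introduction

Games played on graphs describe systems whose components pursue their own goals. A basic goal is to reach a set of configurations at least cost, where each component measures cost in its own way. A *Nash equilibrium* (NE) is a joint behavior from which no component gains by deviating. A *subgame perfect equilibrium* (SPE) keeps this property after every history. To be implemented, an equilibrium has to be turned into a finite-state machine.

Brihaye, Bruyère, Goeminne and Thomasset [5] study *relevant* equilibria in reachability games with unit weights. They prove that a strongly connected arena always has an SPE whose outcome visits all nonempty target sets. Their decision problems for SPEs are PSPACE-complete, and their machines have exponential size.

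This raises a question about the equilibria that are guaranteed to exist: how large must their machines be, and how hard is it to find one? We study it for arbitrary nonnegative weights. For NEs, a machine of linear size can be found in polynomial time [7,12].

**Contributions.** Let $k$ be the number of players and $n$ the number of vertices.

*(i)* Every weighted reachability game has an SPE with memory $O(kn^4)$. In every subgame, this SPE continues until no unvisited target set is reachable (Theorem 1). This extends the existence theorem of [5] from the outcome to all subgames, and from unit weights to arbitrary weights.

*(ii)* Such an SPE can be computed in pseudo-polynomial time, and there is a fully polynomial approximation scheme (Theorem 2).

*(iii)* With binary weights and an unbounded number of players, producing the machine of an exact SPE is hard for the class UEOPL (Theorem 3). No constraint is put on the costs of the equilibrium.

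The class UEOPL contains the P-matrix linear complementarity problem and the solution of parity, mean-payoff and simple stochastic games [9]. Our reduction also applies to the sink-of-verifiable-line problem, which is hard under cryptographic assumptions [2].

**Table 1.** Computing a machine for an equilibrium.

| Solution | Weights | Complexity | Memory |
|---|---|---|---|
| NE | binary | polynomial [7,12] | $n+k$ [7] |
| SPE | unary | polynomial | $O(kn^4)$ |
| $\varepsilon$-SPE | binary | polynomial in the input size and $1/\varepsilon$ | $O(kn^4)$ |
| SPE | binary | UEOPL-hard, in TFNP | $O(kn^4)$ |

**Related work.** With unit weights, SPEs exist [3], finite memory suffices [6], and the existence of an SPE within given cost bounds is PSPACE-complete [4]. The constructions of [4,5] use an exponential *extended game*, which records the players who have reached their targets. In return, the machines of [5] can match the costs of any given SPE, which ours need not do. Main [13] bounds the memory of NEs in weighted games. For qualitative reachability, a memoryless *randomized* SPE can be computed in polynomial time [1].

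Several of our tools come from earlier work.

- Iteratively tightening the demands of the players appears in [4,8,10,11].
- Consistent plays, witnesses and the deletion of cycles are adapted from [4,5].
- Our guides play a role close to that of the third invariant in [8], where the outcome depends only on the leaf reached.
- Our algorithm follows the familiar pattern of refinement by counterexamples.
- Storing one checkpoint per digit of a counter is an idea found in [9,14]. Our part is to enforce it with additive costs, although different subgames may display different values of the counter.

**Structure of the paper.** Section 2 defines the games and the problems. Section 3 states the existence results. Section 4 presents the algorithm, the idea of the reduction and the complexity results. Proofs are in the appendices.

## 2 Preliminaries and studied problems

**Arena, game and strategies.** An *arena* consists of a set $\Pi$ of $k$ players, a directed graph $(V,E)$ with $n$ vertices and no dead end, and a partition $(V_i)_{i\in\Pi}$ of $V$. *Plays* are infinite paths and *histories* are finite nonempty paths. For a history $g=g_0g_1\dots$, we write $g_{\le j}$ and $g_{\ge j}$ for its prefixes and suffixes, and $\|g\|$ for its number of positions.

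A *strategy* $\sigma_i$ chooses a successor after each history ending in $V_i$. All strategies are pure. A profile $\sigma=(\sigma_i)_{i\in\Pi}$ has an *outcome* $\langle\sigma\rangle_v$ from each vertex $v$. The profile $\sigma_{\restriction h}$ is defined by $\sigma_{\restriction h}(g)=\sigma(hg)$.

A *machine* has a finite set $M$ of states, an initial state, an update function $M\times V\to M$ and a next-move function $M\times V\to V$. It encodes the profile that, after $hv$, applies the next-move function to $v$ and the state reached by reading $h$. This profile has *memory* $|M|$. One machine thus serves all players.

**Weighted reachability games.**

**Definition 1.** A *weighted reachability game* $\mathcal G$ is an arena with a target set $F_i\subseteq V$ and a weight function $w_i:E\to\mathbb N$ for each player $i$. For a play or history $\rho$, $\mathrm{Cost}_i(\rho)$ is the sum of $w_i$ along $\rho$ up to the first visit to $F_i$. It is $+\infty$ if there is no such visit.

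We write $\mathrm{Visit}(\rho)$ for the set of players whose target set is visited by $\rho$, and $W$ for the largest weight. The quantitative and qualitative games of [5] are the cases $w_i\equiv1$ and $w_i\equiv0$. We fix an initial vertex $v_0$.

**Solution concepts.** A player who has reached his target can no longer change his cost, so only the other players need to be considered.

**Definition 2.** Let $\varepsilon\ge0$. A profile $\sigma$ is an *$\varepsilon$-SPE* if, for each history $hv$ from $v_0$, each $i\notin\mathrm{Visit}(hv)$ and each strategy $\sigma_i'$,
$$\mathrm{Cost}_i(\langle\sigma_{\restriction h}\rangle_v)\le(1+\varepsilon)\,\mathrm{Cost}_i(\langle\sigma'_i,\sigma_{-i\restriction h}\rangle_v).$$
An *SPE* is a $0$-SPE. For an *NE*, the condition with $\varepsilon=0$ is required only for the history $v_0$.

We use the following notion of relevance.

**Definition 3.** A *plan* is a history that visits every target set reachable from its last vertex. A profile $\sigma$ is *exhaustive* if, for each history $hv$ from $v_0$, some prefix of $h\langle\sigma_{\restriction h}\rangle_v$ is a plan.

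A plan from any vertex is found by walking to an unvisited target set for as long as this is possible. If $g$ is a plan, so is every history $hg$.

**Studied problems.** Weights are written in binary unless stated otherwise.

**Problem 1 (Synthesis).** Given $(\mathcal G,v_0)$, output the tables of a machine that encodes an SPE.

**Problem 2 (Approximate synthesis).** Given $(\mathcal G,v_0)$ and a rational $0<\varepsilon\le1$, output the tables of a machine that encodes an $\varepsilon$-SPE.

Our lower bound starts from a total version of the sink-of-verifiable-line problem [2,9]. It is UEOPL-hard (Appendix C.1).

**Problem 3 (Line).** A circuit declares certain pairs $(t,x)\in\{0,\dots,2^L-1\}\times\{0,1\}^p$ *valid*, where $L,p\ge1$. We are also given a valid pair $(0,x_0)$ and a circuit computing $\mathrm{Next}(t,x)\in\{0,1\}^p$. Find one of the following.

- An *end*: a valid pair $(t,x)$ such that $t=2^L-1$ or its *successor* $(t+1,\mathrm{Next}(t,x))$ is not valid.
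- A *fork*: two valid pairs $(t,x)$ and $(t,x')$ with $x\ne x'$.

**Example 1.** This is a variant of [8, Example 3]. Three vertices $a_i\in V_i$ form a cycle of weight $0$, with indices taken modulo $3$. Each $a_i$ also has an edge to a sink $f$, the common target. This edge costs $0$, $1$ and $2$ to players $i-1$, $i$ and $i+1$ respectively.

No SPE is positional. Indeed, some player $i+1$ must move to $f$. Then player $i$ stays on the cycle, so player $i-1$ moves to $f$, and player $i+1$ would rather stay on the cycle.

## 3 Existence problems

**Theorem 1.** *Every weighted reachability game has an exhaustive SPE with memory at most $kn(n^3+1)+2$.*

In a strongly connected arena, a plan visits all nonempty target sets. This gives the following strengthening of [5, Theorem 1].

**Corollary 1.** *If the arena is strongly connected, there is an SPE $\sigma$ with memory $O(kn^4)$ such that $h\langle\sigma_{\restriction h}\rangle_v$ visits all nonempty target sets, for every history $hv$ from $v_0$.*

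The machine does not remember which players have reached their targets. After each deviation, it starts a plan that would be acceptable even if no target had been visited yet. The algorithm of the next section constructs these plans, and so proves Theorem 1.

## 4 Solving search problems

Sections 4.1 to 4.4 lead to the upper bounds. Section 4.5 describes the reduction, and Section 4.6 gathers the results.

### 4.1 $\lambda$-consistent histories

A *labeling* is a function $\lambda:V\to\mathbb N\cup\{+\infty\}$. The value $\lambda(v)$ is the largest remaining cost that the owner of $v$ accepts.

**Definition 4 ([4,5]).** A history $g$ is *$\lambda$-consistent* if $\mathrm{Cost}_i(g_{\ge j})\le\lambda(g_j)$ whenever $g_j\in V_i$ and $i\notin\mathrm{Visit}(g_{\le j})$.

We lower labels one at a time, using the next lemma.

**Lemma 1.** *Let $\lambda'\le\lambda$ be labelings that differ only at $v\in V_i$.*

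1. *If $vg$ is a history, $g$ is $\lambda$-consistent and $\mathrm{Cost}_i(vg)\le\lambda'(v)$, then $vg$ is $\lambda'$-consistent.*
2. *If $v$ does not occur in $h$, $g$ is $\lambda'$-consistent and $hg$ is $\lambda$-consistent, then $hg$ is $\lambda'$-consistent.*

### 4.2 Witnesses

**Definition 5.** Let $\alpha\ge1$. An *$\alpha$-witness* is a labeling $\lambda$ together with a $\lambda$-consistent plan $g^{i,u}$ from $u$ for each $(i,u)\in\Pi\times V$, such that
$$\lambda(v)\le\alpha\,\mathrm{Cost}_i(v\,g^{i,u})\qquad\text{for all }(v,u)\in E\text{ with }v\in V_i.$$

The plan $g^{i,u}$ punishes player $i$ for deviating to $u$. In Example 1, a $1$-witness is given by $\lambda(a_j)=1$, $\lambda(f)=0$, $g^{i,a_j}=a_ja_{j+1}f$ and $g^{i,f}=f$.

**Proposition 1.** *An $\alpha$-witness whose plans have at most $B$ positions yields, in polynomial time, a machine with at most $knB+2$ states that encodes an exhaustive $(\alpha^n-1)$-SPE.*

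### 4.3 Sufficiency of short plans

A *redundant cycle* of a history $g$ is given by positions $a<b$ such that $g_a=g_b$ and none of $a+1,\dots,b$ is the first occurrence of a vertex. Deleting the cycle means deleting positions $a+1,\dots,b$. Let $\mathrm{red}(g)$ be obtained by deleting redundant cycles, in some fixed order, until none is left.

For a vertex $y$ of $g$, let $g[y]$ be the possibly empty part of $g$ strictly before the first occurrence of $y$.

**Lemma 2.**

1. *Deleting a redundant cycle preserves the endpoints, the set of vertices and $\lambda$-consistency. In particular, it turns plans into plans.*
2. *$\|\mathrm{red}(g)\|\le n^2$.*
3. *The sequences $\mathrm{red}(g)[y]$ and $g[y]$ contain the same vertices. For each history $g'$ from $y$, the history $\mathrm{red}(g)[y]\,g'$ is obtained from $g[y]\,g'$ by deleting redundant cycles.*

### 4.4 Algorithm

The algorithm keeps a *pool* $P$ of plans, initially empty. It computes labels as if these were the only available punishments. If the labels become too demanding, it finds a punishment that the pool was missing.

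Fix a rounding function $r$ with $x\le r(x)\le\alpha x$. For exact equilibria, $r$ is the identity and $\alpha=1$. Consider the values $0$, $+\infty$ and $r(\mathrm{Cost}_i(g))$ for $i\in\Pi$ and $\|g\|\le n^3+2$, and let $K$ bound their number. Repeat a fixed list of all edges $nK$ times, to get a sequence $(v_s,v'_s)_{1\le s\le T}$ with $T=nK|E|$. Let $i_s$ be the owner of $v_s$.

**Step 1: labels.** Put $\lambda_0\equiv+\infty$. For $s=1,\dots,T$, let
$$\mu_s=\max\big(\{0\}\cup\{r(\mathrm{Cost}_{i_s}(v_sg)) : g\in P\text{ starts at }v'_s\text{ and is }\lambda_{s-1}\text{-consistent}\}\big).$$
Call $s$ *active* if $\mu_s<\lambda_{s-1}(v_s)$. In that case, obtain $\lambda_s$ by lowering the label of $v_s$ to $\mu_s$. Otherwise put $\lambda_s=\lambda_{s-1}$.

**Step 2: guides.** For each vertex $u$, let $\pi^0_u$ be a plan from $u$ without redundant cycles. If $s$ is active and $v_s$ occurs in $\pi_u^{s-1}$, put
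$$\pi^s_u=\mathrm{red}\big(\pi^{s-1}_u[v_s]\;v_s\;\pi^{s-1}_{v'_s}\big).$$
Otherwise put $\pi^s_u=\pi_u^{s-1}$. The plans $\pi^s_u$ are called *guides*.

**Step 3: refinement.** Stop if $\pi^s_u$ is $\lambda_s$-consistent for all $s$ and $u$. Otherwise add to $P$ the plan given by Lemma 3, and return to Step 1.

A *refutation of $s$* is a $\lambda_{s-1}$-consistent plan $g$ from $v'_s$ with $\mathrm{Cost}_{i_s}(v_sg)>\mu_s$.

**Lemma 3.** *If some $\pi^s_u$ is not $\lambda_s$-consistent, then a refutation $g$ of some index, with $\|g\|\le n^3+1$, can be found in time polynomial in the input size and $K$.*

Enlarging the pool never lowers any $\mu_s$, and adding a refutation raises one of them. This bounds the number of refinements.

**Proposition 2.** *The algorithm stops after at most $TK$ refinements. It then provides an $\alpha$-witness whose plans have at most $n^3+1$ positions.*

### 4.5 Simulating a line

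We turn an instance of Problem 3 into a game in which a direct path to the target displays a binary counter. Each digit $1$ comes with a checkpoint: a valid pair whose time is obtained by setting all later digits to $0$. Some players can send the token back to the initial vertex. Subgame perfection makes them compare the present continuation with the continuation in another subgame, and we use these comparisons to copy bits between subgames.

Different subgames may display different counter values, and copying may mix their bits. The weights are therefore graded so that the *least* value, over all subgames, is processed without interference from the others. If its last checkpoint has a valid successor and no fork appears, then some player refuses to display this value. So the equilibrium reveals an end or a fork.

**Proposition 3.** *From an instance of Problem 3, one can construct in polynomial time a game with positive weights, a common target set and out-degree at most two, with the following properties.*

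1. *From any machine encoding an SPE, a solution of the instance can be computed in time polynomial in the sizes of the instance and the machine.*
2. *If the instance has exactly one solution, this solution can be read from the outcome of every SPE with memory at most $2^n$.*

### 4.6 Results

**Theorem 2.** *Problem 1 can be solved in time polynomial in $n$, $k$ and $W$. Problem 2 can be solved in time polynomial in the input size and $1/\varepsilon$. In both cases the resulting profile is exhaustive and has memory at most $kn(n^3+1)+2$.*

**Theorem 3.** *With binary weights and an unbounded number of players, Problem 1 is UEOPL-hard, even for games with positive weights, a common target set and out-degree at most two. If machines are required to have at most $kn(n^3+1)+2$ states, it remains UEOPL-hard and belongs to TFNP.*

**Remark 1.** The lower bound concerns machines given by their tables. It does not exclude a polynomial algorithm that describes succinctly, for instance with binary counters, an SPE with more than $2^n$ states. We leave this open, as well as the exact class of Problem 1 and the case of a fixed number of players with binary weights.

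## A Complements to Sections 4.1 to 4.3

### A.1 Proof of Lemma 1

Suppose the constraint of Definition 4 applies at some occurrence of a vertex. Then it also applies at the first occurrence, where the remaining cost is at least as large. So it suffices to check first occurrences.

In the first item, the constraint at the first occurrence of $v$ holds by hypothesis. The constraints of $vg$ at other vertices are among those of $g$.

In the second item, only the constraints at $v$ need checking. They are among those of $g$. ∎

### A.2 Proof of Proposition 1

The machine has an initial state, an idle state, and a state $(i,u,j)$ for each position $j$ of each plan $g^{i,u}$. On reading $v_0$, it enters $(i,v_0,0)$ for a fixed player $i$.

At a non-final position of a plan, the machine prescribes the next vertex of that plan. If this vertex is played, it advances by one position. If the owner $i$ of the current vertex plays another vertex $u$, it enters $(i,u,0)$. We call such a move a *departure*.

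From the final position of a plan, the machine becomes idle forever. At final positions and when idle, it prescribes arbitrary moves. The profile $\sigma$ so defined is exhaustive.

Fix a history $hv$, a player $i\notin\mathrm{Visit}(hv)$, and a deviation of $i$ after $hv$ with finite cost. Let $\eta$ be the resulting path from $v$ to its first vertex in $F_i$. Before the last vertex of $\eta$, the machine is neither idle nor at a final position. Otherwise a whole plan would have been played without visiting $F_i$, and $F_i$ would be unreachable.

Two departures to the same vertex $u$ leave the machine in the same state $(i,u,0)$. Deleting the part of $\eta$ between these two arrivals at $u$ gives another path that $i$ can enforce, at no greater cost. We may therefore assume that $\eta$ has at most $n$ departures.

At position $t$ of $\eta$, let $c_t$ be the cost for $i$ of the rest of the current plan. At the last position, $c_t=0$. At an earlier position, put $e=(\eta_t,\eta_{t+1})$. If $e$ follows the plan, then $c_t=w_i(e)+c_{t+1}$. If $e$ is a departure, consistency applies because the part of the plan already played avoids $F_i$. Hence
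$$c_t\le\lambda(\eta_t)\le\alpha\,(w_i(e)+c_{t+1}).$$
Backward induction gives $\mathrm{Cost}_i(\langle\sigma_{\restriction h}\rangle_v)=c_0\le\alpha^n\,\mathrm{Cost}_i(\eta)$. ∎

### A.3 Proof of Lemma 2

1. The endpoints and first occurrences are clearly preserved. The first visit to a target set is a first occurrence, so it is not deleted. Each remaining position therefore has the same set of previously visited targets. The path from this position to the first visit of any other target is unchanged or loses a cycle, so its weight does not increase.

2. Cut $\mathrm{red}(g)$ just before each first occurrence. There are at most $n$ pieces, and no vertex is repeated inside a piece.

3. The positions removed by one deletion lie all before or all after the first occurrence of $y$. Redundancy of a cycle depends only on the history up to the end of that cycle. So the deletions of the first kind can also be performed in $g[y]\,g'$. They remove no first occurrence. ∎

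## B Complements to Section 4.4

### B.1 Proof of Lemma 3

A *conflict at $s$* is a pair $(h,g)$ such that:

- $h=\pi^s_u[y]$ for some $u$ and some vertex $y$ of $\pi^s_u$;
- $g$ is a $\lambda_s$-consistent plan from $y$;
- $hg$ is not $\lambda_s$-consistent.

Its *rank* is $\|g\|+n^2\cdot\#h$, where $\#h$ is the number of distinct vertices of $h$. There is no conflict at $0$.

*Finding a first conflict.* Take the least $s$ for which some $\pi_u^s$ is not $\lambda_s$-consistent. Then $s\ge1$, the index $s$ is active, and $v_s$ occurs in $\pi^{s-1}_u$. Put $h=\pi_u^{s-1}[v_s]$ and $g=\pi^{s-1}_{v'_s}$.

The plan $g$ is $\lambda_{s-1}$-consistent. If it refutes $s$, we are done. Otherwise $v_sg$ is $\lambda_s$-consistent by Lemma 1(1). By Lemma 2(1), $hv_sg$ is not $\lambda_s$-consistent. By Lemma 1(2), it is then not $\lambda_{s-1}$-consistent either. So $(h,v_sg)$ is a conflict at $s-1$, of rank at most $n^2+1+n^2(n-1)=n^3+1$.

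*Moving a conflict down.* Let $(h,g)$ be a conflict at $s\ge1$, with $h=\pi^s_u[y]$. We produce either a conflict at $s-1$ of no greater rank, or a refutation whose number of positions is at most the rank.

If $s$ is not active, the same pair is a conflict at $s-1$. Assume that $s$ is active. Let $\pi$ be the history that is reduced to obtain $\pi^s_u$, or let $\pi=\pi_u^{s-1}$ if $v_s$ does not occur in $\pi_u^{s-1}$. Put $h^*=\pi[y]$. By Lemma 2, $\#h^*=\#h$ and $h^*g$ is not $\lambda_s$-consistent.

If $v_s$ does not occur in $h^*$, then $h^*=\pi_u^{s-1}[y]$. By Lemma 1(2), $(h^*,g)$ is a conflict at $s-1$, and its rank is the same.

Otherwise $h^*=h_1v_sh_2$, where $h_1=\pi^{s-1}_u[v_s]$ and $h_2=\pi^{s-1}_{v'_s}[y]$. Note that $\|h_2\|<n^2$ and $\#h\ge1$. There are three cases.

- If $h_2g$ is not $\lambda_{s-1}$-consistent, then $(h_2,g)$ is a conflict at $s-1$, and $\#h_2\le\#h$.
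- If $h_2g$ refutes $s$, we return it. It has at most $\|g\|+n^2$ positions.
- Otherwise $g'=v_sh_2g$ is $\lambda_s$-consistent by Lemma 1(1). Since $h_1g'=h^*g$, Lemma 1(2) shows that $(h_1,g')$ is a conflict at $s-1$. We have $\|g'\|\le\|g\|+n^2$. Also $\#h_1\le\#h-1$, because $v_s$ does not occur in $h_1$. So the rank does not increase.

There is no conflict at $0$, so a refutation is returned within $T$ steps. Each step takes polynomial time. ∎

### B.2 Proof of Proposition 2

By induction on $s$, both $\mu_s$ and $\lambda_s$ are nondecreasing functions of the pool. Suppose a refutation $g$ of $s$ is added. It is still consistent with the new $\lambda_{s-1}$, so the new $\mu_s$ is at least $r(\mathrm{Cost}_{i_s}(v_sg))$. This exceeds the old $\mu_s$. Each of the $T$ numbers $\mu_s$ takes at most $K$ values, so there are at most $TK$ refinements.

Consider the final run, and put $\lambda=\lambda_T$. At most $n(K-1)$ indices are active. Hence one of the $nK$ passes through the edges has no active index, and all later passes repeat it. In the last pass we thus have $\lambda_{s-1}=\lambda$ and $\lambda(v_s)\le\mu_s$.

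Choose $g^{i,u}$ to maximize $\mathrm{Cost}_i$ among the $\lambda$-consistent plans from $u$ in $P\cup\{\pi_u^T\}$. There is at least one such plan, namely $\pi^T_u$. Let $(v,u)$ be an edge with $v\in V_i$, and let $s$ be its index in the last pass. Then
$$\lambda(v)\le\mu_s\le\alpha\,\mathrm{Cost}_i(v\,g^{i,u}).\qquad∎$$

## C Complements to Section 4.5

### C.1 Complements about Problem 3

UEOPL is the class of search problems that reduce in polynomial time to the following problem [9]. The input consists of circuits $S,P:\{0,1\}^p\to\{0,1\}^p$ and $\Phi:\{0,1\}^p\to\{0,\dots,2^L-1\}$, with $P(0)=0\ne S(0)$ and $\Phi(0)=0$. The solutions are:

- (a) any $x$ with $P(S(x))\ne x$;
- (b) any $x\ne S(x)$ with $P(S(x))=x$ and $\Phi(S(x))\le\Phi(x)$;
- (c) any $x\ne0$ with $S(P(x))\ne x$;
- (d) any distinct $x,y$, neither fixed by $S$, with $\Phi(x)=\Phi(y)$ or $\Phi(x)<\Phi(y)<\Phi(S(x))$.

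The reduction to Problem 3 is essentially in [9], and we recall it. If $\Phi(S(0))=0$, then $0$ is a solution. Otherwise put $x_0=0$ and declare $(t,x)$ valid if $\Phi(x)\le t<\Phi(S(x))$. Let $\mathrm{Next}(t,x)$ be $x$ if $t+1<\Phi(S(x))$, and $S(x)$ otherwise.

A fork gives a solution of type (d). At an end $(t,x)$, the point $y=S(x)$ differs from $x$ and satisfies $\Phi(S(y))\le\Phi(y)$. If $S(y)\ne y$, then $y$ is of type (a) or (b). If $S(y)=y$, then $x$ or $y$ is of type (a).

We may assume that validity in Problem 3 is given by a CNF formula $\varphi(t,x)$. To achieve this, append to $x$ the values of all gates of the validity circuit, and let $\mathrm{Next}$ compute them too. Each valid pair has exactly one valid extension, so ends and forks are preserved. The formula has at least one clause, and each clause is nonempty and mentions no variable twice.

### C.2 The game

**Stages.** The arena is a stack of *stages*. Each stage has two copies, on *tracks* $+$ and $-$, and each copy has an *entry* vertex. Below the lowest stage are two sinks $u_0^+$ and $u_0^-$, which also count as entries. They form the common target set $F$.

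The stages are grouped, from the bottom up, into *levels* $1,\dots,L+1$. Let $u_j^\ell$ be the entry of the highest stage of level $j$ on track $\ell$. The initial vertex is $v_0=u^+_{L+1}$. An edge has the level and the track of its source. There are two kinds of stages.

- A *bit* has, on each track, an entry called the *selector*, whose successors are two *readers* $q^0$ and $q^1$. The reader $q^a$ has a *pass edge of value $a$* to the entry of the stage below on the same track. It also has an *exit edge*. If the bit is *computed*, the exit leads to the entry of the stage below on the other track. If the bit is *copied*, the exit leads to $v_0$.
- A *filter* of level $j$ has one vertex on each track $\ell$. This vertex has an edge to the entry of the stage below on track $\ell$, and a *skip edge* to $u_{j-1}^\ell$.

A path is *straight* if it uses no exit edge. A straight path to $F$ descends along one track. Its *content* is the set of levels that it skips, together with the values of the bits that it passes.

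A *signal* is a statement of one of two forms. The signal "level $i$ is skipped" is *carried* by the skip edges of level $i$. The signal "bit $b$ is passed with value $1$" is carried by the pass edges of value $1$ of $b$. Each computed bit has a set of *inputs*, which are signals carried by lower stages. Its intended value is their NOR, which is $1$ for the empty set.

**Levels.** For $j\le L$, level $j$ contains the following stages, from the bottom up.

1. Computed bits $\tau_{j,1},\dots,\tau_{j,L}$, read as a time with the most significant digit first. For $i<j$, the only input of $\tau_{j,i}$ is "level $i$ is skipped". The bit $\tau_{j,j}$ has no input. For $i>j$, the only input of $\tau_{j,i}$ is the signal of $\tau_{j,j}$.
2. Copied bits $x_{j,1},\dots,x_{j,p}$.
3. One filter for each clause of $\varphi$, whose variables are identified with the bits of this level.

A straight path through all these bits *displays* a pair $(t,x)$ at level $j$.

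Level $L+1$ consists of computed bits. They are the gates, in topological order, of a NOR circuit over the signals of the lower levels, with outputs $o_1,\dots,o_p$. The circuit takes the pair displayed at the highest unskipped level $j\le L$, or $(0,x_0)$ if all these levels are skipped, and applies $\mathrm{Next}$ to it.

**Weights.** Each vertex outside $F$ belongs to its own player, and the sinks belong to anyone. For a path $\rho$, let $D_i(\rho)$ be the number of times it uses a skip edge of level $i$. Put $D=(D_1,\dots,D_L)$ and $D_{<j}=(D_1,\dots,D_{j-1})$.

The owner of a vertex $v$ of level $j$ is to minimize, in lexicographic order,
$$\big(D_{<j}(\rho),\ \mathrm{loc}_v(\rho),\ \text{length of }\rho\big).\tag{1}$$
Here $\mathrm{loc}_v(\rho)$ is the sum along $\rho$ of the edge values below. Unlisted edges have value $0$. Both tracks are meant unless a track or an "own" edge is specified.

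- *Selector:* $1$ on the exit edges of its own two readers.
- *Reader $q^1$ of a computed bit, on track $\ell$:* $2$ on the edges of track $\ell$ that carry an input, and $1$ on its own exit edge.
- *Reader $q^0$ of a computed bit, on track $\ell$:* $2$ on the edges of track $-\ell$ that carry an input, and $1$ on its own pass edge.
- *Reader $q^a$ of a copied bit $x_{j,b}$:* here $\mathrm{loc}_v$ is a pair, ordered lexicographically.
  - The first component is $1$ on the skip edges of level $j$ and on the pass edges of value $a$ of $x_{j,b}$.
  - The second component is $2$ on the edges entering the readers $q^a$ of $x_{j,b}$, $2$ on the pass edges of value $a$ of $o_b$, and $1$ on its own pass edge.
- *Filter of level $j$ for a clause with $\kappa$ literals:* $2$ on the pass edges of level $j$ that falsify a literal of the clause, $2\kappa-1$ on the skip edges of level $j$, and $2\kappa$ on the exit edges of level $j$.

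Each coordinate of (1) is thus a sum of edge values in $\{0,\dots,n\}$. Call these edge functions $f_1,\dots,f_H$, so that $f_H\equiv1$. Give the owner of $v$ the weights
$$\sum_{h=1}^{H}\Omega^{H-h}f_h,\qquad\Omega=2^{3n}.$$
They are positive and have polynomially many bits. On a path with at most $n2^n$ edges, each coordinate is at most $n^22^n<\Omega$. So the costs of such paths to $F$ are ordered exactly as in (1).

### C.3 Routes of an equilibrium

Fix an SPE $\sigma$ with memory $|M|\le2^n$. A *route from $v$* is an outcome $\langle\sigma_{\restriction h}\rangle_v$, for some history $hv$ from $v_0$, cut at its first visit to $F$. A suffix of a route is a route. Considering a deviation at $v$ alone gives:

$(\ast)$ If $\rho$ is a route from $v\notin F$ and $v'$ is a successor of $v$, then there is a route $\rho'$ from $v'$ such that $\rho$ costs the owner of $v$ no more than $v\rho'$.

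Every vertex outside $F$ has a successor lower in the stack, where readers count as lower than their selector. By induction from the bottom, $(\ast)$ shows that all routes reach $F$. A route cannot repeat a pair of a state and a vertex, so it has fewer than $n|M|$ edges. Hence the comparison in $(\ast)$ is given by (1). All routes can be listed in time polynomial in $n|M|$.

Let $Z$ consist of $(0,x_0)$, the pairs displayed by straight routes, and the successors of all these pairs, where defined. **In Lemmas 4 to 9 we assume that $Z$ contains no fork.**

Vectors are compared lexicographically. Let $z$ be the greatest value of $D$ on routes from $v_0$, and let $\rho^*$ attain it. For $1\le j\le L+1$, call a route *$j$-tight* if $D_{<j}(\rho)=z_{<j}$. We will prove:

$(I_j)$ Every route from $u_{j-1}^+$ or $u_{j-1}^-$ satisfies $D_{<j}\le z_{<j}$. The $j$-tight ones are straight and all have the same content.

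A route from $v_0$ reaches $u_j^+$ or $u_j^-$ before using any edge of level at most $j$. Its suffix from this first arrival is its *$j$-suffix*. This suffix has the same values of $D_1,\dots,D_j$ as the whole route.

Under $(I_j)$, the $(j-1)$-suffix of $\rho^*$ is straight, so $z_i\in\{0,1\}$ for $i<j$. For $j\le L$, we then let $t_j$ be the number with the $L$ binary digits
$$1-z_1,\ \dots,\ 1-z_{j-1},\ 1,\ 0,\ \dots,\ 0.$$

In Lemmas 4 to 8 we assume $(I_j)$, and "tight" means $j$-tight.

**Lemma 4.** *Every route from a vertex $v$ of level $j$ satisfies $D_{<j}\le z_{<j}$. If $\rho$ is a tight route from $v$, then every successor $v'$ of $v$ has a tight route $\rho'$ with $\mathrm{loc}_v(\rho)\le\mathrm{loc}_v(v\rho')$.*

*Proof.* A route from $v$ uses edges of level $j$, which do not count in $D_{<j}$, until it reaches $u^\pm_{j-1}$ or $v_0$. From there the bound follows from $(I_j)$ or from the choice of $z$. The bound thus also holds for routes from $v'$.

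Take $\rho'$ as in $(\ast)$. By (1), $D_{<j}(\rho')\ge z_{<j}$. So $\rho'$ is tight, and (1) gives the inequality. ∎

Removing an initial edge of level $j$ from a tight route leaves a tight route. We use this without further mention.

**Lemma 5.** *Consider one copy of a bit of level $j$, and let $a\in\{0,1\}$. Let $y$ range over the tight routes from the head of its pass edges, and $y'$ over the tight routes from the head of its exit edges. Suppose that all $y$ are straight and that, for all $y$ and $y'$,*
$$\mathrm{loc}_{q^a}(q^ay)<\mathrm{loc}_{q^a}(q^ay'),\qquad\mathrm{loc}_{q^{1-a}}(q^{1-a}y')<\mathrm{loc}_{q^{1-a}}(q^{1-a}y).$$
*Then every tight route from the selector is straight and passes this bit with value $a$.*

*Proof.* By Lemma 4, tight routes from $q^a$ start with the pass edge, and tight routes from $q^{1-a}$ start with the exit edge. For the selector, the former have local value $0$ and the latter have local value at least $1$. Lemma 4, applied to the selector, excludes the latter. ∎

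**Lemma 6.** *The tight routes from the two entries of a computed bit of level $j$ are straight and have the same content. They give this bit the NOR of its inputs.*

*Proof.* The computed bits are the lowest stages of their level. By induction, starting from $(I_j)$, the tight routes from both entries of the stage below are straight and have the same content. Let $\nu$ be the number of inputs that are true in this content.

For $q^1$, passing has local value $2\nu$ and exiting has local value $1$. For $q^0$, passing has local value $1$ and exiting has local value $2\nu$. Apply Lemma 5, with $a=1$ if $\nu=0$ and $a=0$ otherwise. ∎

**Lemma 7.** *Let $j\le L$. Every tight route from $u_j^\pm$ is straight. It either skips level $j$ or displays there a valid pair with time $t_j$.*

*Proof.* Suppose the route takes a skip edge while descending through the filters. It then continues as a tight route from $u^\pm_{j-1}$, so it is straight.

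Otherwise it passes all the filters. At a filter whose clause has $\kappa$ literals, the skip edge followed by a tight route has local value exactly $2\kappa-1$, by $(I_j)$. By Lemma 4, the rest of our route has local value at most $2\kappa-1$. So it uses no exit edge of level $j$, and it falsifies fewer than $\kappa$ literals of the clause.

The route is therefore straight by $(I_j)$, and it displays a pair satisfying $\varphi$. By Lemma 6, the time of this pair is $t_j$. ∎

**Lemma 8.** *Let $j\le L$, and let $(t_j,c)\in Z$ be valid. Suppose that every tight route from $v_0$ that skips level $j$ is straight and gives the outputs $o_1,\dots,o_p$ the values $c_1,\dots,c_p$. Then no tight route from $u_j^\pm$ skips level $j$.*

*Proof.* Let $y'$ be a tight route from $v_0$. All its edges of level $j$ lie in its $j$-suffix. By Lemma 7 and the absence of forks, this suffix is straight, and it either skips level $j$ or displays $(t_j,c)$.

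We show by induction on $b$ that tight routes from the entries of $x_{j,b}$ are straight and pass this bit with value $c_b$. Tight routes $y$ from the stage below are straight, by Lemma 6 or by induction. So, for a reader $q^a$ of $x_{j,b}$, the local value of $q^ay$ is $(1,1)$. The local value of $q^ay'$ is as follows.

| | $a=c_b$ | $a\ne c_b$ |
|---|---|---|
| The $j$-suffix of $y'$ displays $(t_j,c)$ | $(1,\ \ge2)$ | $(0,\ \text{any value})$ |
| $y'$ skips level $j$ | $(1,2)$ | $(1,0)$ |

Lemma 5 applies with $a=c_b$, which completes the induction. Hence all tight routes from the stage below the lowest filter are straight and display $(t_j,c)$.

Now go up through the filters. Suppose this property holds just below a filter whose clause has $\kappa$ literals. Since $(t_j,c)$ satisfies the clause, continuing with a tight route has local value at most $2\kappa-2$. Skipping has local value at least $2\kappa-1$. By Lemma 4, no tight route skips at this filter, so the property holds at the filter too. ∎

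**Lemma 9.** *The property $(I_j)$ holds for all $1\le j\le L+1$.*

*Proof.* $(I_1)$ is trivial. Assume $(I_j)$ with $j\le L$. By Lemma 4, routes from $u_j^\pm$ that are not $j$-tight satisfy $D_{<j}<z_{<j}$, so only the $j$-tight ones matter. By Lemma 7, these are straight and have $D_j\le1$. In particular $z_j\in\{0,1\}$.

If $z_j=1$, the bound in $(I_{j+1})$ holds. The $(j+1)$-tight routes are those that skip level $j$, and they have the same content by $(I_j)$.

If $z_j=0$, the $j$-suffix of $\rho^*$ displays a valid pair $(t_j,c)\in Z$. By the choice of $z$, no $j$-tight route from $v_0$ skips level $j$. So Lemma 8 applies, and no $j$-tight route from $u_j^\pm$ skips level $j$. By Lemma 7 and the absence of forks, they all display $(t_j,c)$. Together with $(I_j)$, this gives $(I_{j+1})$. ∎

### C.4 Proof of Proposition 3

If the machine has more than $2^n$ states, follow the line from $(0,x_0)$. An end is reached within $2^L\le2^n$ steps, which is polynomial in the size of the machine.

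Otherwise compute $Z$, and return a fork if it contains one. Assume that it does not. By Lemmas 9 and 6, every route from $v_0$ with $D=z$ is straight, has the content of $\rho^*$, and evaluates the circuit of level $L+1$ correctly.

Let $(t^*,x^*)$ be the pair displayed by $\rho^*$ at its highest unskipped level $j\le L$, or $(0,x_0)$ if there is none. By Lemma 7, this pair is valid and $t^*$ has the digits $1-z_1,\dots,1-z_L$. We claim that it is an end.

Suppose it is not. Then $t^*<2^L-1$, so there is a greatest $j$ with $z_j=1$, and $t_j=t^*+1$. Put $c=\mathrm{Next}(t^*,x^*)$. The pair $(t_j,c)$ is valid and belongs to $Z$.

Consider a $j$-tight route from $v_0$ that skips level $j$. It has $D_j\ge1=z_j$, and $z_i=0$ for all $i>j$. So it has $D\ge z$, and hence $D=z$. It is therefore straight and has outputs $c$. By Lemma 8, no $j$-tight route from $u_j^\pm$ skips level $j$. But the $j$-suffix of $\rho^*$ does so. This contradiction proves the claim, and with it the first item.

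For the second item, note that an end always exists. So an instance with exactly one solution has no fork, and its solution is $(t^*,x^*)$.

Suppose that a route from $v_0$ has $D\ne z$, and let $j$ be the first index at which they differ. Then $z_j=1$ and $D_j=0$. By Lemma 7 there is a valid pair with time $t_j>t^*$. Following the line from it gives a second end, which is impossible. Hence the outcome of $\sigma$ has $D=z$. It has the content of $\rho^*$, from which $(t^*,x^*)$ is read. ∎

## D Complements to Sections 3 and 4.6

### D.1 Proof of Theorems 1 and 2

For exact equilibria, let $r$ be the identity, with $\alpha=1$ and $K=(n^3+1)W+2$.

For Problem 2, take the least integer $b$ with $2^{-b}\le\varepsilon/(2n)$. Let $r$ fix $0$ and $+\infty$, and round positive integers up to $b+1$ significant binary digits. We can then take $\alpha=1+2^{-b}$ and $K=O\big(\frac n\varepsilon\log(nW+2)\big)$. Moreover $\alpha^n\le e^{\varepsilon/2}\le1+\varepsilon$.

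In both cases, Proposition 2 bounds the number of runs and the size of the pool by $TK+1$. By Lemmas 2 and 3, each run takes time polynomial in the input size and $K$. Proposition 1, with $B=n^3+1$, turns the final witness into the required machine. ∎

### D.2 Proof of Theorem 3

Hardness follows from Appendix C.1 and Proposition 3, with or without the bound on the number of states. By Theorem 1, a machine within this bound always exists. It remains to check in polynomial time whether a given machine encodes an SPE.

Form the product of the machine and the arena. For each player $i$, consider the nodes reachable from the initial node without visiting $F_i$. From each of them, the prescribed cost of $i$ is found by following the machine until $F_i$ is reached or a node repeats. The least cost of a deviation is the weight of a shortest path to $F_i$ in the product, with the moves of the other players fixed by the machine. The profile is an SPE exactly when these two costs always agree. ∎
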